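# Throughput–Delay Trade-off of Mobile Hybrid Caching Networks Beyond the Multihop Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $n$ devices that perform random walks and request Zipf-distributed content, which is cached at the devices and at static femto access points (FAPs). Do, Jeon, and Shin optimized the cache allocation of this network for one multihop protocol, and their trade-off covers only polynomially small throughputs. We optimize over placement, relaying, and coding together. We use the protocol and fluid models with known device positions and content-independent schedules. Objects are long relative to a time slot, and relay buffers count toward memory. For every mean delay above a constant, we determine the optimal throughput within a constant factor if it is $o(1/\log^3 n)$, and within a factor $O(\log^3 n)$ otherwise. The delivery scheme repeatedly copies data to nearby devices and keeps the copies that happen to move in the right direction. The converse uses a cut that shrinks with time. The result also shows how the output rate of an FAP limits the benefit of its cache.

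**Index Terms.** Caching, cut-set bound, mobile hybrid network, random walk, throughput–delay trade-off.

## I. Introduction

A wireless caching network can move content by radio or by the motion of its devices. Radio transmission is fast but causes interference, while motion causes none but is slow. This paper determines how to combine the two when devices follow random walks and share the caching task with access points.

### A. Prior Work

For static unicast networks, Gupta and Kumar [2] obtained per-node throughput $\Theta(1/\sqrt{n\log n})$, and Franceschetti et al. [3] removed the logarithm by percolation. Base stations were added in [11]. Mobility allows constant throughput [4]. Under random walks, however, El Gamal et al. [5] showed that schemes without packet copies jump to delay $\Theta(n\log n)$ beyond the multihop throughput. Lin et al. [6] found a similar jump for a restricted class of schemes under Brownian motion. Coding lowers the delay at constant throughput to $\Theta(n)$ [7]. Under other mobility models, gains have come from packet copies [8], from successive halving of the distance to the destination [9], and from choosing relays by their direction of travel [10].

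Static caching networks were analyzed in [12]–[15]. Among these works, Mahdian and Yeh [14] treat delay and base stations and prove optimality within a class of routing schemes. Liu, Lau, and Caire [15] give information-theoretic bounds without a delay constraint. Mobile caching networks were studied by Alfano et al. [16] and, with single-hop delivery of MDS-coded pieces, by Malik et al. [17].

The closest work is that of Do, Jeon, and Shin [1]. Their network has $\Theta(n^\gamma)$ objects with Zipf exponent $\alpha$, and $\Theta(n^\delta)$ FAPs with caches of size $\Theta(n^\beta)$. For multihop delivery from the nearest holder, their Theorem 3 gives

$$\lambda=\Theta(D/n^b)\quad\text{in the range}\quad\lambda=O(n^{-(b+\epsilon)/2}),\tag{1}$$

where $\lambda$ is the throughput and $D$ is the delay. With $\alpha^*=1+\frac{\gamma-\beta}{2(\gamma+\delta-1)}$, the exponent is

$$b=\begin{cases}0,&\alpha\ge 3/2\quad\text{(Regime I)},\\(1-\delta)(3-2\alpha),&\alpha^*\le\alpha<3/2\quad\text{(Regime II)},\\1-\delta-\beta+\gamma\min\{3-2\alpha,1\},&\alpha<\alpha^*\quad\text{(Regime III)}.\end{cases}$$

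This leaves open the higher throughputs and the performance of other protocols. The analysis also places no limit on the output rate of an FAP.

### B. Main Contributions

Let $M$ be the library size and $P(x)$ the probability that a request falls outside the $x$ most popular objects. Let $\kappa$ and $\rho$ be the total FAP storage and the total FAP output rate, each divided by $n$. Put $\bar M=\lfloor M/2\rfloor$, $\Gamma=MP(\bar M)^2$, and

$$\lambda^\circ(D)=\min\left\{1,\ \frac{\kappa D}{\Gamma},\ \min_{1\le x\le\bar M}\left(\frac{D}{xP(x)^2}+\frac{\rho}{P(x)}\right)\right\}.\tag{2}$$

In the model of Section II, we prove that the optimal throughput $\lambda^*(D)$ satisfies

$$c\min\{\lambda^\circ(D),\log^{-3}n\}\le\lambda^*(D)\le C\lambda^\circ(D)$$

for all $D$ above a constant (Theorem 3). This improves (1) in the following ways.

- The constant-factor characterization extends to throughput $1/\log^3n$. For $\alpha<3/2$, this exceeds the largest throughput in (1) by a power of $n$.
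- The converse covers coded placement, coding across objects, broadcasting, cache updates, and even knowledge of future motion.
- The FAP rate enters explicitly. If an FAP has the same link rate as a device, then Regime II of (1) is not attainable, and (2) gives the law that replaces it.
- The throughput limit in (1) can be passed with whole objects, without coding, and under the conventions of [1] (Theorem 4).

We use several known tools: the allocation rule $p_m^{2/3}$ [12], MDS-coded placement [17], distance halving [9], random intermediate destinations [20], percolation crossings [3], and random linear network coding [21]. The converse belongs to the family of cut-set bounds for caches [15], [18]. To make it sensitive to delay, we let the cut move.

### C. Organization

Section II gives the model. Section III develops the routing protocol, and Section IV proves the converse. Section V presents the cache allocation and the main theorem. Section VI treats an uncoded baseline, and Section VII concludes.

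### D. Notations

The letters $c,C,C_0,\dots$ denote positive constants. They and all implied constants may depend on the fixed model parameters, but not on $n$, $D$, or $\rho$. We take $n$ large. An event holds *with very high probability* (wvhp) if its failure probability can be made smaller than any prescribed power of $1/n$ by enlarging the constants of the construction. Polynomially many such events can therefore be intersected. Distances are in the maximum norm, except in the protocol model.

## II. Network Model and Performance Metrics

### A. Network Model

We rescale the network of [1] to a torus of $\sqrt n\times\sqrt n$ sites with unit spacing. The $n$ devices start at independent uniform sites and perform independent simple random walks, with one step per slot. For a power of two $a$, an *$a$-cell* is a square of the regular partition into $a\times a$ squares. There are $f=\Theta(n^\delta)$ FAPs. With $N=n/f$, each $\sqrt N$-cell is a femto cell with an FAP at its center. We take $\sqrt n$ and $\sqrt N$ to be powers of two.

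The library has $M=\Theta(n^\gamma)$ objects, with popularities $p_m\propto m^{-\alpha}$ for a fixed $\alpha>0$. A device has memory for $K_n=\Theta(1)$ objects, and an FAP for $K_{FAP}=\Theta(n^\beta)$ objects. As in [1], we assume $0<\beta<\gamma<1$, $\delta<1$, and $\delta+\beta\ge1$. Hence $\kappa=K_{FAP}/N=\Omega(1)$.

Following the fluid model [5], a slot consists of $W$ mini-slots, each carrying one packet of $B$ bits. Data received in a slot can be forwarded only in later slots. In each mini-slot, the scheme chooses the transmitters and a range $r\ge1$. Under the protocol model [2], a node hears a transmitter within Euclidean distance $r$ if no other transmitter is within distance $(1+\Delta)r$ of that node. Here $\Delta>0$ is fixed.

To cover different FAP rates, we also give each FAP an interference-free downlink of $\rho NW$ packets per slot, where $1/N\le\rho\le1$. Each bit on this downlink goes to one device in the femto cell. The case $\rho=1/N$ represents the plain protocol model: our scheme can then emulate the downlink in a constant fraction of the mini-slots.

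Each object consists of $Q\ge n^4W$ independent uniformly distributed packets. A request names an object $m$ with probability $p_m$ and a uniform packet of that object, independently of everything else. Requests for segments of long files are also used in [19]. The memory limits cover everything that a node keeps from one slot to the next.

A *scheme* chooses $W$, $Q$, and $B$, and fills the memories with arbitrary functions of the library. The signals of a node are functions of its memory at the start of the slot. Its next memory state and its decoded packets are functions of that memory and of what it hears. These functions and the schedule may depend on all positions and requests so far and on shared randomness. They may not depend on the contents of the library.

**Remark 1.** In [1], objects are arbitrarily small and relay buffers are not counted. That convention cannot be used for arbitrary schemes, because a device could keep the whole library in its relay buffer. Long objects and a common memory limit exclude this. The protocol of [1] can still be run packet by packet. Section VI returns to the original convention.

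### B. Performance Metrics

**Definition 1 (Throughput).** A scheme fixes an integer $1\le J\le W$. In each slot, each device either issues $J$ requests or pauses, and this is decided before the requests are drawn. The expected fraction of active device–slot pairs among the first $t$ slots must have lower limit at least $1/2$. Every request must be served without error. The throughput is $\lambda=J/W$, which is within a factor of two of the delivered rate.

**Definition 2 (Delay).** The delay of a request is the number of slots from its issue to its decoding, inclusive. The delay of a scheme is the upper limit, as $t\to\infty$, of the expected total delay of the requests issued in the first $t$ slots divided by their expected number.

We write $\lambda^*(D)$ for the supremum of the throughputs of schemes with delay at most $D$.

## III. Content Delivery Routing Protocol

We measure *volume* in units of $W$ packets. A *share* is a fraction of the mini-slots of every slot. If the nodes of each $a$-cell have total volume at most $V$ to transmit with range $O(a)$, then a share $O(V)$ suffices. This follows by the usual coloring of the cells with a bounded number of colors. We take $W$ to be a large power of $n$, so that rounding to whole mini-slots is negligible. We then take $B$ large and suitably divisible.

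An *$(L,\mu)$-traffic* creates a batch of messages in each slot. Each message has size at most one packet, and its source and destination are devices within distance $L$ at its creation. In a batch, each device sends volume at most $\mu$ and receives volume at most $\mu$. The traffic may depend on the motion. Our goal is to carry it at any prescribed speed $v$, including $v<1$.

We use the following consequence of the local central limit theorem [22]. For each $A$, there is $c_A>0$ such that the planar simple random walk from the origin satisfies

$$\Pr(X_t=y)\ge c_A/t\tag{3}$$

for all large $t$ and all $y$ of the correct parity with $\|y\|\le2A\sqrt t$.

**Lemma 1.** *For a large constant $C_0$, the following hold wvhp throughout any given $n$ consecutive slots.*

1. *Every rectangle with $s\ge C_0\log n$ sites contains between $0.99s$ and $1.01s$ devices.*
2. *No device moves farther than $C_0\sqrt{t\log n}$ in $t$ slots.*
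3. *At most $3\ell\sqrt t+C_0\log n$ of the devices in any square of side $\ell$ are outside it $t$ slots later.*

*Proof.* The walks are independent and stationary. The count in part 3 has mean at most $\ell\,\mathbb E\|X_t\|_1\le\ell\sqrt{2t}$. Apply the Chernoff bound to parts 1 and 3, Hoeffding's inequality to part 2, and a union bound. ∎

Let $r_0$ be the smallest power of two with $r_0^2\ge C_0\log n$. The next lemma shows that undirected motion can carry data in any chosen direction.

**Lemma 2.** *Let $a>r_0$, let $z,z'$ be equal or touching $a$-cells, and fix a slot $\tau$. Wvhp there is a bijection $\pi$ from the $r_0$-cells of $z$ to those of $z'$ such that, for each $u$, some device is in $u$ in slot $\tau$ and in $\pi(u)$ in slot $\tau+a^2$.*

*Proof.* Let $k=a^2/r_0^2$. If there is no such bijection, Hall's theorem gives sets $X$ and $Y$ of $r_0$-cells in $z$ and $z'$, with $|X|+|Y|=k+1$, that no device links. Put $j=\min\{|X|,|Y|\}$. By (3), a given device links them with probability at least

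$$\frac{|X|r_0^2}{n}\cdot\frac{c|Y|}{k}\ge\frac{cjr_0^2}{2n}.$$

There are at most $2n^{2j}$ pairs with a given $j$. The failure probability is therefore at most $\sum_{j\ge1}2n^{2j}e^{-cjr_0^2/2}$. ∎

To balance loads, we use the two-leg routing of Valiant and Brebner [20].

**Lemma 3.** *Consider weighted items on a periodic square grid, each with an origin and a target within integer distance $h\ge1$. There are random routes of $6h$ steps, each step going to the same or an adjacent vertex, with the following property. Suppose that every translate of a set $F$ contains origins of expected weight at most $V$ and targets of expected weight at most $V$. Then at each step the expected weight in $F$ is at most $4V$.*

*Proof.* Each item first moves by an independent uniform vector in $\{-h,\dots,h\}^2$, using $2h$ steps. It then goes to its target in $4h$ steps. Each leg follows a row and then a column, and is padded with idle steps.

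At a given step of the first leg, the position minus the origin has the same law for every item. The displacement of the second leg is uniform on at least a quarter of $\{-2h,\dots,2h\}^2$. So at a given step of that leg, the law of the position minus the target is at most four times a fixed law. Summing over the items proves the claim. ∎

For the rest of this section, assume that $r_0\le L=O(n^{1/2-\epsilon})$ for a fixed $\epsilon>0$, that $\mu\ge n^{-2}$, and that $1/L\le v\le L$.

**Proposition 1.** *An $(L,\mu)$-traffic can be carried without splitting or coding so that each batch is wvhp delivered within $O(L/v)$ slots. The share is $O(\mu Lv)$ if $v\ge r_0$, and $O(\mu(Lv+\log^2n)\log n)$ otherwise.*

*Proof.* Let $r$ be the smallest power of two with $r\ge\max\{v,r_0\}$. If $L\le4r$, transmit directly, using a share $O(\mu r^2)$.

Otherwise, let $L_0$ be the smallest power of two with $L_0\ge4L$, and put $L_j=2^{-j}L_0$. Let $a_j$ be the largest power of two not exceeding

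$$\max\left\{r,\ \min\left\{\frac1v,\frac{L_j}{C_1\log n}\right\}\right\},$$

where $C_1$ is large. Then $a_{j+1}\in\{a_j,a_j/2\}$, and $a_j>r$ is possible only when $r=r_0$. We condition on the traffic and on a motion satisfying Lemmas 1 and 2. Expectations refer to the routing choices, which are independent across messages.

A *hop* moves a message from an $a$-cell $z$ to an equal or touching $a$-cell $z'$.

- If $a=r$, the carrier broadcasts with range $O(r)$. A device that is in $z'$ in the next slot becomes the carrier.
- If $a>r$, the carrier broadcasts to all devices in its $r$-cell $u$. After $a^2$ slots, the device that Lemma 2 supplies in $\pi(u)$ becomes the carrier. The other copies are discarded.

The new carrier is selected after the motion has occurred, so the rule is causal. Since $\pi$ is a bijection, a message in a uniform $r$-cell of $z$ arrives in a uniform $r$-cell of $z'$.

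**Step 1) Spreading.** For $a=r,2r,\dots,a_0/2$, the message hops to a uniform $a$-cell inside its current $2a$-cell. It ends in a uniform $r$-cell of the $a_0$-cell in which it was created. This step is empty if $a_0=r$. Otherwise it takes $O(\log n)$ hops and at most $a_0^2\le L/v$ slots, during which the destination moves at most $L$. The expected volume of the batch in any $r$-cell stays below $2\mu r^2$.

**Step 2) Approach.** We run phases $j=0,1,\dots$ while $L_j\ge4r$. At the start of phase $j$, call the $a_j$-cell of a message its *base*. We maintain three properties, all of which hold after Step 1:

- the base lies within distance $L_j$ of the destination;
- given the base, the message is in a uniform $r$-cell of it;
- the expected volume with any given base is at most $2\mu a_j^2$.

The *target* is the $a_j$-cell that contains the destination at the start of the phase. Each cell is the target of volume at most $2\mu a_j^2$. Route each message from its base to its target by Lemma 3. This takes $O(L_j/a_j)$ hops, and the expected volume in each $r$-cell at each hop is at most $8\mu r^2$.

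If $a_j=r$, the phase lasts $O(L_j/r)$ slots. If $a_j>r$, it lasts $O(L_ja_j)=O(L_j^2/(C_1\log n))$ slots. In both cases it lasts $O(L_j/v)$ slots, and the destination moves at most $L_j/4$. Since $a_j\le L_j/4$, the target ends within distance $L_{j+1}$ of the destination. The message is uniform in the target, which gives the other two properties for phase $j+1$.

**Step 3) Delivery.** Once $L_j<4r$, the carrier transmits directly to the destination.

The total time is $O(L/v)$. Each message has volume at most $1/W$, so by the Chernoff bound every $r$-cell wvhp carries volume $O(\mu r^2)$ at every hop. All batches follow the same timetable. It therefore suffices to reserve a share $O(\mu r^2)$ for each hop of that timetable.

If $v\ge r_0$, there are $O(L/r)$ hops and $r\le2v$. Otherwise $r^2=O(\log n)$ and $L_j/a_j=O(L_jv+\log n)$, so there are $O(Lv+\log^2n)$ hops. ∎

The extra logarithm at low speeds pays for the $\Theta(\log n)$ copies made at each hop. Coding removes it from the leading term.

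**Theorem 1.** *An $(L,\mu)$-traffic whose messages have at least $B/n$ bits can be carried with a share $O(\mu(Lv+\log^3n))$, so that each batch is wvhp delivered within $O(L/v)$ slots.*

*Proof.* See Appendix A. ∎

## IV. Upper Bound on the Throughput–Delay Trade-off

**Theorem 2.** *Every scheme with delay at most $D$, where $D\ge1$, has throughput $\lambda=O(\lambda^\circ(D))$. This remains true if the scheme knows all future positions.*

Fix positive integers $\ell=o(\sqrt n)$ and $T$, and consider $2T$ consecutive slots, numbered from $0$. Choose a uniform site $o$ independently of the scheme. Put

$$\nu=\frac{\ell}{2T},\qquad R_\tau=3\ell-\nu\tau.$$

Let $\mathcal S_\tau$ be the set of devices that are within distance $R_{\tau'}$ of $o$ at every time $0\le\tau'\le\tau$. We use two versions of a decreasing set $\mathcal I_\tau$ of inner nodes.

- In version (a), $\mathcal I_\tau=\mathcal S_\tau$.
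- In version (b), we require $\ell\ge\sqrt N$, and $\mathcal I_\tau$ also contains the FAPs within distance $\max\{R_\tau,R_{\tau+1}+3\sqrt N\}$ of $o$.

Let $Z$ be the joint memory of $\mathcal I_0$ at the start of slot $0$. Let $Y$ consist of the signals that are sent in a slot $\tau<2T$ from outside $\mathcal I_\tau$ and heard in $\mathcal I_{\tau+1}$. Write $|Y|$ for its length in packets.

**Lemma 4.** *In version (a), $\mathbb E|Y|=O(WT(T+\rho\ell^2))$. In version (b), $\mathbb E|Y|=O(WT^2)$.*

*Proof.* In slot $\tau$, the devices of $\mathcal S_{\tau+1}$ are within distance $R_{\tau+1}+1$ of $o$. We first count the signals heard in this region, according to the sender.

*Senders beyond distance $R_\tau$.* In a given mini-slot, such a sender needs range $r\ge\max\{1,\nu-1\}\ge\nu/2$. It lies within distance $R_\tau+2r$ of $o$. Successful senders are more than $\Delta r$ apart, and this band is covered by $O(1+\ell/r)$ sets of diameter $\Delta r$. So there are $O(T)$ such senders per mini-slot.

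*Devices within distance $R_\tau$ but outside $\mathcal S_\tau$.* There are none if $\nu\ge1$. Let $\nu<1$, and consider a device at distance $R_\tau-y$. If it is outside $\mathcal S_\tau$, then one of the four signed coordinates $U_j$ of its time-reversed displacement exceeds $y+\nu j$ for some $j$. The reversed walk is a simple random walk, so $\exp(2\nu U_j-2\nu^2j)$ is a supermartingale. The event therefore has probability at most $4e^{-2\nu y}$. There are at most $24\ell$ sites at each distance, with one device per site on average. The expected number of these devices is at most

$$\frac{96\ell}{1-e^{-2\nu}}=O(T).$$

*FAPs within distance $R_\tau$, and downlinks.* In version (b), all these senders belong to $\mathcal I_\tau$. In version (a), the expected number of FAPs within distance $R_\tau$ is $O(\ell^2/N)=O(\rho\ell^2)$. The downlinks carry at most $\rho nW$ packets per slot in total, and each bit lands in the region with probability $O(\ell^2/n)$. Together they contribute $O(W\rho\ell^2)$ per slot.

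It remains to count, in version (b), the signals heard by FAPs of $\mathcal I_{\tau+1}$ beyond distance $R_{\tau+1}$. Such FAPs exist only if $\nu<3\sqrt N$. They lie in a band of width at most $3\sqrt N$, so their number is $O(\ell/\sqrt N)=O(T)$. Each hears at most one packet per mini-slot.

Summing over the $2T$ slots proves the lemma. ∎

*Proof of Theorem 2.* Fix $1\le x\le\bar M$ and write $P=P(x)$. We will choose $\ell$ so that the nodes of $\mathcal I_0$ have memory for at most $x$ objects whenever $|\mathcal S_0|\le400\ell^2$. We claim that then

$$\lambda=O\left(\frac{D}{\ell^2P^2}+\frac\rho P\right)\ \text{ in (a)},\qquad\lambda=O\left(\frac{D}{\ell^2P^2}\right)\ \text{ in (b)}.\tag{4}$$

Set $T=\lceil16D/P\rceil$. If $T>\ell^2/16$, then (4) follows from $\lambda\le1$. So assume $T\le\ell^2/16$. In particular, $T\le n$ and $P\ge16/n$.

Fix all randomness except the library. By induction on $\tau$, the pair $(Z,Y)$ determines the memories of $\mathcal I_\tau$ at time $\tau$ and everything heard by $\mathcal I_{\tau+1}$ in slot $\tau$. It therefore determines every packet that a device of $\mathcal S_{2T}$ decodes during the $2T$ slots. Let $\mathcal U$ be the set of these packets.

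List the packets of the library as $\xi_1,\dots,\xi_{MQ}$, and put

$$h_e=H(\xi_e\mid Z,\xi_1,\dots,\xi_{e-1})/B\in[0,1].$$

The chain rule gives

$$|Y|\ge\sum_{e\in\mathcal U}h_e,\qquad\sum_e(1-h_e)\le H(Z)/B.\tag{5}$$

If $|\mathcal S_0|\le400\ell^2$, the second sum is at most $xQ$. The $xQ$ most likely packets have total probability $1-P$. Hence a fresh request $e$ has $\mathbb Eh_e\ge P$.

Now choose the first of the $2T$ slots uniformly among the first $t$ slots of operation, and let $t\to\infty$. Call a request *counted* if it is issued in one of the slots $0,\dots,T-1$ by a device that was within distance $\ell$ of $o$ at time $0$. With $g=(2\ell+1)^2$, the expected number of counted requests lies between $(1/2-o(1))gTJ$ and $gTJ$.

Condition on a given device starting within distance $\ell$ of $o$. By Doob's inequality, it moves farther than $\ell$ during the $2T$ slots with probability at most $2T/\ell^2\le1/8$. Also, $|\mathcal S_0|$ has conditional mean at most $50\ell^2$, so it exceeds $400\ell^2$ with probability at most $1/8$. If neither event occurs, call the counted requests of this device *regular*. The device then belongs to $\mathcal S_{2T}$. The expected number of regular requests is at least $(1/4-o(1))gTJ$.

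Activity, regularity, and the numbers $h_e$ are determined by $o$, the entire motion, the shared randomness, and earlier requests. A new request is independent of all of these. So the sum of $h_e$ over the regular requests has mean at least $(1/4-o(1))gTJP$.

From this sum we remove two kinds of request.

- Those with delay above $T$. By Markov's inequality, their expected number is at most $gTJ(D+o(1))/T$.
- Those that repeat a packet named by an earlier counted request. Their expected number is at most $gTJ\cdot nWT/Q\le gTJ/n^2$.

The remaining requests name distinct packets of $\mathcal U$. By (5),

$$\mathbb E|Y|\ge gTJ\left(\frac P4-\frac DT-\frac1{n^2}-o(1)\right)\ge gTJ\left(\frac P8-o(1)\right).$$

Together with Lemma 4 and $T\le17D/P$, this proves (4).

In version (a), take $\ell=\lfloor\sqrt{x/(400K_n)}\rfloor$. This gives $\lambda=O(D/(xP^2)+\rho/P)$. If $\ell=0$, then $x$ is bounded and the same bound follows from $\lambda\le1$.

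In version (b), $\mathcal I_0$ contains $O(\ell^2/N)$ FAPs. Its memory is thus at most $C\kappa\ell^2$ objects when $|\mathcal S_0|\le400\ell^2$. Take $x=\bar M$ and $\ell=\lfloor\sqrt{\bar M/(C\kappa)}\rfloor$. Then $\ell\ge\sqrt N$ because $\beta<\gamma$, and (4) gives $\lambda=O(\kappa D/\Gamma)$. ∎

## V. Order-Optimal Cache Allocation Strategy

### A. Problem Formulation

We choose a threshold $x\in\{1,\dots,M\}$. Devices store the objects $m\le x$, and FAPs store the rest. Raising $x$ relieves the FAPs but lengthens the routes between devices.

For $m\le y\le M$, put

$$s_y=\sum_{i\le y}p_i^{2/3},\qquad q_m^{(y)}=\frac{p_m^{2/3}}{s_y}+\frac1M.$$

Then

$$\sum_{m\le y}q_m^{(y)}\le2,\qquad\sum_{m\le y}\frac{p_m}{\sqrt{q_m^{(y)}}}\le s_y^{3/2}.\tag{6}$$

For $m\le x$, let $L_m$ be the smallest power of two with

$$L_m^2\ge\max\{r_0^2,\ 8/(K_nq_m^{(x)})\}.$$

Encode each packet of object $m$ with an $(n,L_m^2/2)$ MDS code, and give one piece to each device.

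For $m>x$, let $L_m$ be the smallest power of two with

$$L_m^2\ge\max\{N,\ 4/(\kappa q_m^{(M)})\}.$$

In each $L_m$-cell, divide each packet of object $m$ evenly among the $L_m^2/N$ FAPs.

By (6), a device stores $\sum_{m\le x}2/L_m^2\le K_n/2$ objects, and an FAP stores $\sum_{m>x}N/L_m^2\le K_{FAP}/2$ objects. In both cases $L_m=O(\sqrt M)$.

### B. Analytical Results

**Proposition 2.** *Let $D\ge1$ and $\Lambda=r_0+s_x^{3/2}+s_M^{3/2}/\sqrt\kappa$. The allocation above achieves delay $O(D)$ and throughput*

$$\lambda=\Omega\left(\min\left\{\frac D{\Lambda^2},\ \frac\rho{P(x)},\ \frac1{\log^3n}\right\}\right),$$

*where the middle term is omitted if $x=M$.*

*Proof.* A request for an object $m\le x$ is answered by $L_m^2/2$ devices in the requester's $L_m$-cell. A request for $m>x$ with $L_m=\sqrt N$ is answered directly by the local FAP. For any other request, each FAP in the requester's $L_m$-cell divides its part evenly among $N/2$ devices of its femto cell, and these devices forward it.

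Group the objects into $O(\log n)$ classes according to the value $L$ of $L_m$ and whether $m\le x$. For a class of total popularity $p$, each device wvhp requests volume at most $\mu=2\lambda p+n^{-2}$ in a slot. An $L$-cell has at most $2L^2$ requesters, and each message is a fraction $2/L^2$ of a packet. So the messages of the class form a $(2L,O(\mu))$-traffic. If the class is stored at FAPs, it puts volume $O(N\mu)$ on each downlink.

Carry each traffic by Theorem 1, with speed $\Lambda/D$ clipped to the permitted interval. By (6), $\sum p_mL_m=O(\Lambda)$, where the sum is over the objects that need forwarding. An object has delay $O(1+L_mD/\Lambda)$ if it is forwarded and $O(1)$ otherwise. The mean delay is therefore $O(D)$. The total share is

$$O\bigl(\lambda(\Lambda^2/D+\log^3n)\bigr)+o(1),$$

and each downlink carries volume $O(N\lambda P(x))+o(\rho N)$. With a small enough constant in $\lambda$, the share is at most $1/2$ and the downlinks suffice. This includes their emulation when $\rho=1/N$. Relayed data are kept for at most $n$ slots, so they occupy $O(n^2W)=o(Q)$ packets of memory.

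It remains to handle failures. Choose the constants so that a batch fails with probability at most $n^{-10}$. A batch is abandoned if any step would exceed its reserved capacity or cannot be completed. It then does not disturb other batches. The failure is known within $n$ slots and does not depend on the library.

After a failure, all devices pause until every outstanding request has been served. Failed batches are sent directly from the caches, one transmission at a time with network-wide range, in the unused half of the mini-slots. At most $n$ batches are outstanding, each of volume at most $n$. So a pause lasts $O(n^2)$ slots. Both the expected fraction of paused slots and the added mean delay are $O(n^{-8})$. ∎

**Theorem 3.** *In the model of Section II, fix $\alpha>0$. There are constants $c,C,D_0$ such that, for all large $n$, all $\rho\in[1/N,1]$, and all $D\ge D_0$,*

$$c\min\{\lambda^\circ(D),\log^{-3}n\}\le\lambda^*(D)\le C\lambda^\circ(D).$$

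*In particular, $\lambda^*(D)=\Theta(\lambda^\circ(D))$ whenever $\lambda^\circ(D)=O(\log^{-3}n)$.*

*Proof.* The upper bound is Theorem 2. Since $\lambda^\circ(D/C)\ge\lambda^\circ(D)/C$ for $C\ge1$, it suffices to attain the lower bound with delay $O(D)$ for every $D\ge1$.

If $\alpha\ge3/2$, then $s_M=O(\log n)$, and Proposition 2 with $x=M$ gives $\lambda=\Omega(\log^{-3}n)$.

Let $\alpha<3/2$. Then $s_y^3=\Theta(y^3p_y^2)$. For $x\le\bar M$, we have $P(x)\ge xp_{2x}=2^{-\alpha}xp_x$. Hence $s_x^3=O(xP(x)^2)$ and $s_M^3=O(\Gamma)$. Write

$$F_1(x)=\frac{D}{xP(x)^2},\qquad F_2(x)=\frac{\rho}{P(x)},\qquad F=\min_{1\le x\le\bar M}\bigl(F_1(x)+F_2(x)\bigr).$$

By Proposition 2, a threshold $x\le\bar M$ achieves

$$\lambda=\Omega\bigl(\min\{F_1(x),F_2(x),\kappa D/\Gamma,\log^{-3}n\}\bigr),$$

and the threshold $M$ achieves $\lambda=\Omega(\min\{D/\Gamma,\log^{-3}n\})$.

Since $F_1(1)\ge F_2(1)$, there is a largest $x\le\bar M$ with $F_1(x)\ge F_2(x)$. If $x=\bar M$, then $F=O(D/\Gamma)$, and we use the threshold $M$. Otherwise,

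$$F\le2F_2(x+1)=O(F_2(x)),$$

because $P(x)\le(1+2^\alpha)P(x+1)$. In that case we use the threshold $x$. ∎

**Corollary 1.** *If $\alpha\ge3/2$, then $\lambda^\circ(D)=\Theta(1)$. If $\alpha<3/2$, then*

$$\lambda^\circ(D)=\Theta\left(\min\left\{1,\ \frac{\kappa D}\Gamma,\ \frac D\Gamma+\phi(D)\right\}\right),$$

*with the following orders.*

| Zipf exponent | $\Gamma$ | $\phi(D)$ |
|---|---|---|
| $\alpha<1$ | $M$ | $\rho$ |
| $\alpha=1$ | $M/\log^2M$ | $\rho\log M\big/\log\left(2+\frac{\rho M}{D\log M}\right)$ |
| $1<\alpha<3/2$ | $M^{3-2\alpha}$ | $\rho\,(D/\rho)^{(\alpha-1)/(2-\alpha)}$ |

*Proof.* Let $x\le\bar M$. For $\alpha<1$, we have $P(x)=\Theta(1)$, and the claim is immediate.

For $\alpha>1$, we have $F_1(x)+F_2(x)=\Theta(Dx^{2\alpha-3}+\rho x^{\alpha-1})$. If $\alpha\ge3/2$, every term in (2) is $\Omega(1)$. Otherwise, the order of the minimum is attained at $x=\min\{\bar M,\lceil(D/\rho)^{1/(2-\alpha)}\rceil\}$.

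For $\alpha=1$, put $y=M/x$ and $u=\rho M/(D\log M)$. Then $P(x)=\Theta(\log y/\log M)$, and

$$F_1(x)+F_2(x)=\Theta(D/\Gamma)\cdot\left(\frac{y}{\log^2y}+\frac{u}{\log y}\right).$$

The last factor has minimum $\Theta(1+u/\log(2+u))$. For the upper bound, take $y=\Theta(2+u)$. For the lower bound, separate the cases $y\le(2+u)^2$ and $y>(2+u)^2$. ∎

**Remark 2.** Let $\alpha<1$ and $\rho=1/N$. The optimal throughput grows as $\kappa D/M$ until $D=M/K_{FAP}$, stays at order $1/N$ until $D=M/N$, and then grows as $D/M$.

For example, take $(\gamma,\beta,\delta)=(0.9,0.4,0.8)$. The trade-off (1) is $\lambda=\Theta(D/n^{0.7})$, and it ends below $\lambda=n^{-0.35}$. By Theorem 3, this line is optimal up to $\lambda=n^{-0.2}$. The curve is then flat for $n^{0.5}\le D\le n^{0.7}$, and it follows $D/n^{0.9}$ up to $\lambda=\log^{-3}n$.

**Remark 3.** In Regime II, (1) reads $\lambda=\Theta(D/N^{3-2\alpha})$. For $\rho=1/N$, Theorem 2 and Corollary 1 give

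$$\lambda=O\left(\frac D{M^{3-2\alpha}}+\frac D{(DN)^{(3-2\alpha)/(2-\alpha)}}\right),$$

which is smaller by a power of $n$ for every $D\ge1$.

This discrepancy does not come from the convention in Remark 1. The placement of [1] stores the objects beyond rank $\Theta(N)$ only at FAPs. These objects draw a fraction $\Theta(N^{1-\alpha})$ of the requests. FAPs of unit rate therefore force $\lambda=O(N^{\alpha-2})=o(N^{2\alpha-3})$.

If instead the FAP rate is no constraint, that is, $\rho=1$, then $\lambda^\circ(D)=\min\{1,\kappa D/\Gamma\}$. This extends the line of Regime III, up to logarithms at $\alpha=1$. It exceeds the line of Regime II by a power of $n$ when $\alpha^*<\alpha<3/2$.

## VI. Baseline Strategy Without Coding

We now use the conventions of [1]. Each object is a single packet, relay buffers are not counted, and a request message must travel to a holder before the object is returned. The request message may be as large as the object.

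**Theorem 4.** *Under these conventions, let $\alpha<3/2$, $K_n\ge1$, and $D\ge1$. There is a scheme that uses no FAPs, never splits or codes an object, and achieves delay $O(D)$ with throughput*

$$\lambda=\Omega\left(\frac{\min\{1,D/\Gamma\}}{\log^4n}\right).$$

*Proof.* Store object $m$ at $A_m=\lfloor n/(m(1+\ln M))\rfloor$ devices, chosen independently of their positions, with at most one object per device. Let $L_m$ be the smallest power of two with $L_m^2A_m\ge C_0n\log n$. Then $L_m^2=\Theta(m\log^2n)$. Wvhp, every $L_m$-cell contains at least half its expected number of holders.

Send each request to a uniform holder in the requester's $L_m$-cell. Wvhp, each holder serves volume $O(\lambda mp_m\log n+n^{-2})$ per slot.

Group the objects by the value $L$ of $L_m$. Within a class, the indices $m$ agree up to a constant factor. Put $\Lambda=\sqrt\Gamma\log n$. Taking one index from each class, we have

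$$\sum mp_m=O(1),\qquad\sum mp_mL_m=O(\Lambda).$$

Carry the requests and then the replies by Proposition 1, with

$$v=\max\{(\log n)/L,\ \min\{L,\Lambda/D\}\}.$$

By Lemma 1, the two endpoints are still within distance $O(L)$ when the request arrives. The mean delay is $O(D)$, and the total share is

$$O\bigl(\lambda(\Lambda^2/D+\log^2n)\log^2n\bigr)+o(1)=O\bigl(\lambda(\Gamma/D+1)\log^4n\bigr)+o(1).$$

Failures are handled as in Proposition 2. ∎

When $\delta+\beta=1$, we have $n^b=\Gamma$ up to logarithms. In that case, copying alone continues the line in (1) to constant throughput, up to polylogarithmic factors.

## VII. Concluding Remarks

We characterized the throughput–delay trade-off of mobile hybrid caching networks under random walk mobility. The bounds match within a constant factor for throughputs up to order $1/\log^3n$. In this range, it is optimal to divide the library between devices and FAPs at a threshold that depends on the delay. Coding across objects, cache updates, and knowledge of future motion give no further gain in order.

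Above this range, which includes all delays when $\alpha\ge3/2$, our bounds differ by a factor of up to $O(\log^3n)$. Closing this gap remains open, as does attaining the trade-off with only local position information.

## Appendix A. Proof of Theorem 1

By Proposition 1, we may assume that $v<r_0$ and $Lv\ge\log^2n$. Changing $v$ by at most a factor of two, we also take it to be a power of two. The idea is to keep each message in coded form inside a moving square. Most local exchanges in the square succeed, and the code absorbs the rest.

### 1) The protocol

Choose large powers of two $A$, $r_1$, and $\sigma_0$, in this order. They are absolute constants. We use *stages* of $t$ slots, and we call the $a$-cells *blocks*, where $a$ and $t$ are as follows.

- In the *fast case* $v>1/\sigma_0$, let $a=A\max\{1,v\}$ and $t=1$.
- In the *slow case* $v\le1/\sigma_0$, let $\sigma=1/v$, $a=A\sigma$, and $t=\sigma^2+1$.

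With $C_2$ large, put

$$k=\lceil C_2\log n\rceil,\qquad\ell=ka,\qquad\theta=\frac1{80r_1^2},\qquad d=\lfloor\theta\ell^2\rfloor.$$

In both cases,

$$\sqrt t\le2a/A,\qquad\ell=O(L),\qquad c\log n\le\ell v\le C\log^2n.\tag{A.1}$$

Split each message into $d$ symbols over a finite field. Every symbol sent for that message is an independent uniformly random linear combination of the symbols that the sender holds for it.

Each message has a *window* of $k\times k$ blocks. Its lower left block follows a route from Lemma 3, from the initial block of the source to the initial block of the destination. The window takes one step every $4000$ stages. There are $H=O(L/a)$ stages, lasting $O(L/v)$ slots in total.

*Injection.* The source sends one symbol to every device that is in the initial window when the message is created. It uses Proposition 1 with speed $v$. The stages begin when this is complete.

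*Stages.* The *residents* of a block are the devices in it in the first slot of the stage. Two blocks are *adjacent* if they share a side. Each block $z$ of the window acts as follows.

- In the fast case, if $z$ has at most $2a^2$ residents, then each of them broadcasts one symbol to $z$ and the adjacent blocks.
- In the slow case, the block acts in the first and last slots of the stage. Consider each $r_1$-cell in $z$ or an adjacent block. If it contains at most $2r_1^2$ residents of $z$, then each of them broadcasts one symbol to that cell.

*Extraction.* After the last stage, every device in the final window sends one symbol to the destination. It uses Proposition 1 with speed $v$.

### 2) Share and delay

By Lemmas 1 and 3 and the Chernoff bound, wvhp the messages of a batch whose windows cover a given block at a given stage have volume $O(\mu\ell^2)$. A symbol is a fraction $1/d$ of a message, so each device sends volume $O(\mu)$ per stage. A stage thus needs a share $O(\mu a^2)$ in the fast case and $O(\mu)$ in the slow case. In both cases, the $H$ stages together need a share $O(\mu Lv)$.

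Injection is an $(O(\ell),O(\mu))$-traffic. By Lemma 1, extraction is an $(L',O(\mu))$-traffic with

$$L'=\Theta\bigl(\ell+\sqrt{(L/v)\log n}\bigr)=O(L).$$

Both take $O(L/v)$ slots. By Proposition 1 and (A.1), their share is

$$O\Bigl(\mu\bigl(\sqrt{Lv\log^3n}+\log^3n\bigr)\Bigr)=O\bigl(\mu(Lv+\log^3n)\bigr).$$

It remains to show that the destination can decode.

### 3) Good blocks

Call a block $z$ *good* in a stage if it has between $0.9a^2$ and $1.1a^2$ residents and has the following property when it acts as above.

> **Linking.** Let $z'$ be equal or adjacent to $z$. Let $\mathcal A$ and $\mathcal B$ be sets of at least $a^2/10$ residents of $z$ and $z'$, respectively. Delete fewer than $\theta a^2$ broadcasts of residents of $z$. Then some member of $\mathcal B$ belongs to $\mathcal A$ or can be reached from $\mathcal A$ during the stage through the remaining broadcasts of residents of $z$.

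**Lemma 5.** *Wvhp, in every stage, every square of $k\times k$ blocks contains at least $0.99k$ disjoint left–right paths of adjacent good blocks, and as many disjoint top–bottom paths.*

*Proof.* Fix a stage and a square. First replace the number of devices by a Poisson variable of mean $n$. The resident sets of different blocks, together with their trajectories, are then independent. We show that a block is bad with probability at most $\eta$, for any prescribed $\eta>0$.

The population condition holds with probability tending to one as $A\to\infty$. In the fast case it implies linking, because every broadcast from $\mathcal A$ reaches all of $\mathcal B$ and $\theta<1/10$.

In the slow case, fix one of the five blocks $z'$. Call an $r_1$-cell *uncrowded* if it contains at most $2r_1^2$ residents of $z$ and at most $2r_1^2$ residents of $z'$. Consider the following conditions.

1. In the first slot, all but at most $a^2/20$ residents of $z$ are in uncrowded cells of $z$.
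2. In the last slot, all but at most $a^2/20$ residents of $z'$ are in uncrowded cells of $z'$.
3. Let $X$ and $Y$ be any sets of at least $\theta a^2$ $r_1$-cells in $z$ and $z'$, respectively. Then some device is in $X$ in the first slot and in $Y$ in the last slot.

A Poisson variable of mean at most $r_1^2$ reaches $2r_1^2$ with probability at most $1/r_1^2$. The expected number of residents that end outside their block is at most $\sqrt2a\sigma$. So the expected number of exceptional residents in conditions 1 and 2 is $O(a^2(1/A+1/r_1^2))$. By Markov's inequality, these conditions fail with probability $O(1/A+1/r_1^2)$.

For fixed $X$ and $Y$, the number of devices as in condition 3 is Poisson. By (3), its mean is at least $c_Aa^2/6400$. Condition 3 thus fails with probability at most

$$4^{a^2/r_1^2}e^{-c_Aa^2/6400}.$$

This is small when $r_1$, and then $\sigma_0$, are large.

The three conditions imply linking. Indeed, $\mathcal A$ occupies at least $a^2/(40r_1^2)=2\theta a^2$ uncrowded cells of $z$ in the first slot. The same holds for $\mathcal B$ in $z'$ in the last slot. Discard the cells in which a deleted broadcast occurs, and apply condition 3 to the rest. The resulting resident of $z$ belongs to $\mathcal A$ or hears from it in the first slot. It belongs to $\mathcal B$ or is heard by a member of $\mathcal B$ in the last slot.

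Now suppose that there are fewer than $0.99k$ disjoint good left–right paths. By Menger's theorem and planar duality, there is a self-avoiding top–bottom path, with diagonal steps allowed, that contains fewer than $0.99k$ good blocks. If it has $j\ge k$ blocks, then at least $j/100$ of them are bad. At least $j/900$ of these have the same coordinates modulo $3$. Such blocks are good or bad independently, since goodness depends only on the residents of a block and of its four neighbors. For small $\eta$, the probability of such a path is at most

$$\sum_{j\ge k}k\,8^j2^j\eta^{j/900}\le e^{-k}.$$

The other direction is symmetric. Conditioning the number of devices to equal $n$ multiplies the probability by $O(\sqrt n)$. A union bound over stages and squares completes the proof. ∎

### 4) Decoding

Fix a message, and assume the conclusions of Lemmas 1 and 5. Regard each injection symbol, stage broadcast, and extraction symbol as one transmission. Delete any set of fewer than $d$ transmissions. We show that the destination is still reachable from the source.

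Color a device *red* once it can be reached from the source through the remaining transmissions. Let $\Phi_h$ be the number of red devices in the window at the start of stage $h$, and let $\Phi_H$ be the number at extraction.

Injection lasts $O(\ell/v)$ slots. By Lemma 1 and (A.1), only $o(\ell^2)$ of its recipients leave the window in that time. Hence $\Phi_0\ge0.98\ell^2-d\ge2\ell^2/3$.

Let $u_h$ be the number of residents of the window that turn red in stage $h$. Let $e_h$ be the number of deleted broadcasts in that stage. For large $A$ and $C_2$, Lemma 1 and (A.1) show that at most $ka^2/2000$ devices walk out of the window in a stage. A step of the window drops at most $2ka^2$ further devices. Therefore

$$\Phi_{h+1}\ge\Phi_h+u_h-\frac{ka^2}{2000}-2ka^2\,\mathbf 1\{\text{the window moves}\}.\tag{A.2}$$

We claim that

$$u_h\ge\frac{ka^2}{1000}-\frac{e_h}{10\theta}\qquad\text{whenever}\quad\frac{\ell^2}3<\Phi_h<\frac{2\ell^2}3.\tag{A.3}$$

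Call a good block of the window *quiet* if fewer than $a^2/10$ of its residents turn red in the stage and fewer than $\theta a^2$ of their broadcasts are deleted. Say that a block has *type I* if at least $a^2/10$ of its residents are red at the start. Say that it has *type II* if at least $a^2/10$ of its residents are not red at the end.

Every quiet block has at least one type. By linking, a quiet block of type I cannot be equal or adjacent to a block of type II. So each quiet block has exactly one type, and adjacent quiet blocks have the same type. At the start of the stage, a quiet block of type I thus has at least $0.7a^2$ red residents. A quiet block of type II has at least $0.7a^2$ residents that are not red.

Suppose that fewer than $k/100$ good blocks fail to be quiet. By Lemma 5, there are then at least $0.98k$ disjoint quiet left–right paths and a quiet top–bottom path that meets them all. These paths contain at least $0.98k^2$ blocks, all of one type. It follows that

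$$\Phi_h\ge0.686\ell^2\quad\text{or}\quad\Phi_h\le(1.01-0.686)\ell^2,$$

contrary to the hypothesis of (A.3). Hence $10u_h/a^2+e_h/(\theta a^2)\ge k/100$, which proves (A.3).

Suppose now that $\Phi_h\le\ell^2/3$ for some $h$. Let $h_2$ be the first such index, and let $h_1<h_2$ be the last earlier index with $\Phi_{h_1}\ge2\ell^2/3$. Sum (A.2) over $h_1\le h<h_2$, using (A.3) for every $h>h_1$. The window moves at most $1+(h_2-h_1)/4000$ times, so the terms proportional to $h_2-h_1$ cancel. We obtain

$$\frac{\ell^2}3\le\Phi_{h_1}-\Phi_{h_2}\le3ka^2+\frac d{10\theta}\le\frac{3\ell^2}k+\frac{\ell^2}{10},$$

which is false for large $n$. Thus $\Phi_H>\ell^2/3>d$, and some red device has an undeleted extraction symbol.

By Menger's theorem, there are $d$ time-respecting paths from the source to the destination that share no transmission. We finish with the argument of Ho et al. [21]. Forwarding one source symbol along each path is a possible choice of coding coefficients. So some $d\times d$ minor of the transfer matrix is a nonzero polynomial in the coefficients. Its degree is polynomial in $n$, while the field has at least $2^{B/n^2}$ elements. For large $B$, the Schwartz–Zippel lemma shows that wvhp this minor is nonzero for every message of the batch. Each destination then decodes its message. ∎
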